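# NATURAL FORGETTING MEETS PROXIMAL CONTRACTION: A SHORT PROOF OF CERTIFIED CONTINUAL UNLEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An $\ell_2$-regularized continual learner gradually loses the influence of old tasks, so it can serve a deletion request by adding noise. The main theorem of *Machine Unlearning Meets Continuous Learning* bounds the learner's distance to the retrained model, certifies the noisy output, and bounds its excess risk. We prove all three guarantees from one scalar recursion. The proof uses no Hessians or matrix products, and it bounds the risk without passing through the retrained model. It also improves the distance bound to one that is attained for every deletion set. The original risk formula is false as printed, in its sample-size dependence and in its treatment of the first task. We prove it with these two points corrected and give a counterexample for each.

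## 1 INTRODUCTION

Certified unlearning asks that a model be statistically indistinguishable from one retrained without the deleted data (Neel et al. (2021); Sekhari et al. (2021)). In continual learning this must be done after the old datasets have been discarded. The paper *Machine Unlearning Meets Continuous Learning*, cited below as [MCL], shows that output noise suffices for the $\ell_2$-regularized learner. Its main result is [MCL, Theorem 4.1], which incorporates the excess-risk bound of [MCL, Theorem 3.1].

The proof in [MCL] splits the risk at the retrained model and analyzes the two parts separately. One analysis expands the iterates into products of averaged Hessians and empirical minimizers, and applies a generalization theorem to each task. The other builds a second matrix expansion and removes the deleted tasks one at a time.

Both expansions can be avoided. Each update is a contraction, so the learner stays near any sequence that its updates nearly follow. The retraining trajectory is such a sequence, which gives the unlearning guarantee, as in the analysis of online gradient descent by Hu et al. (2025). Applying the same inequality to a *constant* sequence, placed at the optimum of a retained task, gives the risk bound. Appendix A discusses earlier work further.

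The contributions are as follows.

- We prove the distance bound, the certificate and a risk bound from one lemma. The whole argument is in Appendices B.1 and C.1.
- We recover the risk formula of [MCL] with its original constants and exponents, subject to two corrections.
- We show that our distance bound is exact in the worst case and that neither correction can be omitted.

The separate Hessian-based algorithm of [MCL, Section 5] is not treated here.

## 2 PROBLEM FORMULATION

### 2.1 Continual learning model

Task $s$ supplies $n_s$ independent samples from a distribution $\mathcal D_s$. Let $\hat F_s$ be the average of the loss $\ell(\cdot,z)$ over these samples, and let $F_s=\mathbb E_{z\sim\mathcal D_s}\ell(\cdot,z)$. Their minimizers over the parameter space $\mathcal W$ are $\hat w_s$ and $w_s^*$. For $\lambda>0$, the learner computes

$$w_s=P_sw_{s-1},\qquad P_sx:=\arg\min_{w\in\mathcal W}\ \hat F_s(w)+\tfrac\lambda2\|w-x\|^2. \tag{1}$$

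**Assumption 2.1.** *The set $\mathcal W\subseteq\mathbb R^d$ is convex with nonempty interior. Each $\ell(\cdot,z)$ is differentiable and $L$-Lipschitz on $\mathbb R^d$, and is $\mu$-strongly convex and $M$-smooth on $\mathcal W$. The minimizers above exist and are stationary points.*

This is the setting of [MCL], which treats all minimizers as unconstrained. We name the domain because no function is both Lipschitz and strongly convex on all of $\mathbb R^d$. The update displayed in [MCL] sums the losses, but its proofs use the average, as we do. Set

$$\rho=\frac{\lambda}{\lambda+\mu},\qquad \beta=\frac{M}{\lambda+M}.$$

### 2.2 Certified unlearning model

Fix a sequence of deletion requests and a time $t$. Let $S\subseteq\{1,\dots,t\}$ be the tasks deleted so far, and let $R=\{\tau_1<\dots<\tau_k\}$ be the others. Retraining skips the deleted tasks:

$$u_0=w_0,\qquad u_s=P_su_{s-1}\ \ (s\in R),\qquad u_s=u_{s-1}\ \ (s\in S).$$

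The common starting point $w_0\in\mathcal W$ is arbitrary. The choice $w_0=\hat w_1$ gives $w_1=\hat w_1$, the unregularized first step of [MCL, Appendix B.1]. That choice is a legitimate start for retraining only if task 1 is retained.

The *natural forgetting algorithm* keeps $w_t$ internally and publishes $\tilde w_t=w_t+\xi$, where $\xi\sim\mathcal N(0,\sigma^2I)$.

**Definition 2.1.** *Let $0<\varepsilon\le1$ and $0<\delta<1$. Random vectors $X,Y$ are $(\varepsilon,\delta)$-indistinguishable if $\Pr(X\in O)\le e^\varepsilon\Pr(Y\in O)+\delta$ for all measurable $O$, and likewise with $X,Y$ exchanged. The algorithm is $(\varepsilon,\delta)$-certified if $w_t+\xi$ and $u_t+\xi$ are $(\varepsilon,\delta)$-indistinguishable for every $t$ and all datasets.*

Both models receive noise, as the Gaussian mechanism invoked in [MCL] requires.

### 2.3 Objective

For $k\ge1$, the post-unlearning excess risk is

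$$\mathrm{Risk}_t=\mathbb E\Big[\frac1k\sum_{i\in R}F_i(\tilde w_t)\Big]-\min_{w\in\mathcal W}\frac1k\sum_{i\in R}F_i(w),$$

where the expectation is over the data and the noise.

## 3 PRELIMINARY RESULTS ON THE CONTINUAL LEARNING UPDATE

The following lemma contains what we need to know about (1). It does not involve deletions.

**Lemma 3.1.** *For $0\le r\le t$ and any points $x_r,\dots,x_t\in\mathcal W$,*

$$\|w_t-x_t\|\le\rho^{t-r}\|w_r-x_r\|+\sum_{s=r+1}^t\rho^{t-s}\|P_sx_{s-1}-x_s\|. \tag{2}$$

*Moreover, for every $x\in\mathcal W$,*

$$\|P_sx-x\|\le\frac{L}{\lambda+\mu}, \tag{3}$$

*and for every nonrandom $x\in\mathcal W$,*

$$\mathbb E\|P_sx-x\|\le\beta\|x-w_s^*\|+\frac{L}{(\lambda+\mu)\sqrt{n_s}}. \tag{4}$$

Appendix B.1 gives the proof. Inequality (2) discounts each step's mismatch by its age. We bound the mismatch by (3) for deleted tasks. For retained tasks it is either zero or bounded by (4).

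## 4 GUARANTEES FOR THE NATURAL FORGETTING ALGORITHM

### 4.1 Performance analysis

Define $c=\sqrt{2\ln(1.25/\delta)}/\varepsilon$ and

$$\gamma_t=\frac L\lambda\sum_{s\in S}\rho^{\,t-s-|S\cap(s,t]|},\qquad \gamma_t^\star=\frac{L}{\lambda+\mu}\sum_{s\in S}\rho^{\,t-s}.$$

The first quantity is the bound [MCL, (9)], and [MCL] uses the noise level $\sigma=c\gamma_t$. Comparing term by term gives $\gamma_t^\star\le\rho\gamma_t$.

**Theorem 4.1.** *Under Assumption 2.1, the following hold for every sequence of deletion requests.*

*(a) $\|w_t-u_t\|\le\gamma_t^\star\le\gamma_t$.*

*(b) The algorithm is $(\varepsilon,\delta)$-certified if $\sigma\ge c\gamma_t^\star$ at each time $t$, and in particular if $\sigma=c\gamma_t$.*

*(c) $\mathrm{Risk}_t\le L(\sqrt d\,\sigma+\gamma_t^\star)+\mathcal E_t$, where*

$$\mathcal E_t=\frac Lk\sum_{i\in R}\bigg[\rho^t\,\mathbb E\|w_0-w_i^*\|+\sum_{j\in R}\rho^{t-j}\Big(\beta\|w_i^*-w_j^*\|+\frac{L}{(\lambda+\mu)\sqrt{n_j}}\Big)\bigg].$$

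Appendix C.1 gives the proof. The three terms of $\mathcal E_t$ measure initialization, task heterogeneity and sampling error. Note that $\gamma_t^\star\le L/\mu$ however many tasks are deleted, whereas deleting the latest $q$ tasks gives $\gamma_t=qL/\lambda$.

### 4.2 The risk bound in its original form

Write $m=\tau_k$, $a_i=w^*_{\tau_i}$, $N_i=n_{\tau_i}$ and $\theta_i=L/\sqrt{N_i}$, and let

$$\begin{aligned}\mathcal E^{\rm MCL}={}&L\beta\Big(\sum_{i=1}^k\sum_{j=2}^k\rho^{m-\tau_j}\|a_j-a_i\|+\rho^{m-1}\sum_{i=1}^k\|a_i\|\Big)+L\rho^m\sum_{i=2}^k\|a_1-a_i\|\\
&+\frac{2\sqrt2L\beta}{\mu}\bigg(\theta_1\frac{1-\rho^m}{1-\rho}+\sum_{i=2}^k\theta_i\Big((m-2)\rho^{m-\tau_i}+\rho^{m-1}+\frac{1-\rho^m}{1-\rho}\Big)\bigg)\\
&+\frac{2\sqrt2L^2\rho^m}{\mu}\Big(\frac{m-1}{\sqrt{N_1}}+\sum_{i=2}^k\frac1{\sqrt{N_i}}\Big)+\sum_{i=1}^k\frac{4L^2}{\mu N_i}.\end{aligned}\tag{5}$$

This is [MCL, (8)], except that $1/N_i$ is printed there in place of $\theta_i$. The square root is present in Lemma B.1 of [MCL] and is lost in its Lemma B.2. The factor $L$ comes from converting distance to loss.

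**Corollary 4.2.** *With $\sigma=c\gamma_t$,*

$$\mathrm{Risk}_t\le L\Big(\frac{\sqrt{2d\ln(1.25/\delta)}}{\varepsilon}+1\Big)\gamma_t+\mathcal E^{\rm MCL}+L\rho^{t-1}\,\mathbb E\|w_1-\hat w_{\tau_1}\|. \tag{6}$$

*The last term is zero if task 1 is retained and fitted without regularization.*

Appendix C.2 gives the proof. Without its last term, (6) is [MCL, (10)]. Thus Theorem 4.1(a), (b) and Corollary 4.2 are the three assertions of [MCL, Theorem 4.1], corrected only in $\theta_i$ and in that last term.

The corollary can also be applied to the retained tasks alone, as a stream without deletions. It then gives [MCL, Theorem 3.1] with the same corrections and with the tasks renumbered $1,\dots,k$, which is the case treated in the proof in [MCL].

**Proposition 4.3.**

*(i) For every $L,\mu,\lambda,t$ and $S$, some instance has $\|w_t-u_t\|=\gamma_t^\star$.*

*(ii) Inequality (6) is false without its last term.*

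*(iii) Inequality (6) is false with $\theta_i=1/N_i$.*

*(iv) Without renumbering, (5) does not bound the excess risk of the retrained model $u_t$.*

Appendix C.3 gives the examples. By (iv), the route through the retrained model fails for the original exponents $m-\tau_j$. They are valid in (6) because $w_t$, unlike $u_t$, also contracts at the deleted steps.

## 5 CONCLUSION

The guarantees for natural forgetting follow from one recursion applied to two comparison sequences. The retraining trajectory gives the exact worst-case distance and hence the certificate. A constant sequence gives the excess risk.

## REFERENCES

[MCL] Anonymous. Machine unlearning meets continuous learning: A theoretical foundation. Manuscript under double-blind review.

Jean-Bernard Baillon and Georges Haddad. Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones. *Israel Journal of Mathematics*, 26:137–150, 1977.

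Olivier Bousquet and André Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

Xufeng Cai and Jelena Diakonikolas. Last iterate convergence of incremental methods and applications in continual learning. arXiv:2403.06873, 2024.

Cynthia Dwork and Aaron Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4):211–407, 2014.

Moritz Hardt, Benjamin Recht, and Yoram Singer. Train faster, generalize better: Stability of stochastic gradient descent. In *ICML*, 2016.

Yaxi Hu, Bernhard Schölkopf, and Amartya Sanyal. Online learning and unlearning. arXiv:2505.08557, 2025.

Yiting Hu, Lingjie Duan, and Qian Zhang. The forgetting-retention dilemma: Certified unlearning theory in continual learning. In *ICML*, 2026. arXiv:2606.29832.

Seth Neel, Aaron Roth, and Saeed Sharifi-Malvajerdi. Descent-to-delete: Gradient-based methods for machine unlearning. In *ALT*, 2021.

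Andrei Patrascu and Ion Necoara. Nonasymptotic convergence of stochastic proximal point algorithms for constrained convex optimization. arXiv:1706.06297, 2017.

Pedro Pérez-Aros and Emilio Vilches. An enhanced Baillon-Haddad theorem for convex functions on convex sets. arXiv:1904.04885, 2019.

R. Tyrrell Rockafellar. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 14(5):877–898, 1976.

Ayush Sekhari, Jayadev Acharya, Gautam Kamath, and Ananda Theertha Suresh. Remember what you want to forget: Algorithms for machine unlearning. In *NeurIPS*, 2021.

Shai Shalev-Shwartz, Ohad Shamir, Nathan Srebro, and Karthik Sridharan. Stochastic convex optimization. In *COLT*, 2009.

Andrea Simonetto. Time-varying convex optimization via time-varying averaged operators. arXiv:1704.07338, 2017.

## A RELATED WORKS

The model, the algorithm and the theorem reproved here are due to [MCL]. Hu et al. (2026) study the same algorithm, with the same $\gamma_t$ and the same splitting of the risk. They average the loss and add noise to both models, as in Section 2. They also allow nonconvex losses, for which they give a different risk bound in terms of the radius of the parameter space. We do not treat that extension.

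The closest argument to ours is the passive unlearner of Hu et al. (2025). It treats deleted steps as skipped and combines contraction with a bound on the displacement of one update. Theorem 4.1(a) applies their idea to (1). Their utility guarantee is a regret bound, obtained by a separate analysis. Related recursions appear in the stability analysis of Hardt et al. (2016) and in time-varying optimization (Simonetto (2017)).

The ingredients of Lemma 3.1 are classical. Contraction of the proximal map goes back at least to Rockafellar (1976). Measuring gradient noise at the optimum is standard for stochastic proximal methods (e.g., Patrascu & Necoara (2017)). Cai & Diakonikolas (2024) analyze $\ell_2$-regularized continual learning as an incremental proximal method. What we add is the derivation of the whole theorem from one recursion, the exact distance bound, and the corrections.

## B MISSING DETAILS FROM SECTION 3

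### B.1 Proof of Lemma 3.1

Write $f=\hat F_s$ and $P=P_s$, so that stationarity reads $\nabla f(Px)=\lambda(x-Px)$. For $v,v'\in\mathcal W$, put $p=v-v'$ and $g=\nabla f(v)-\nabla f(v')$. We use the two standard inequalities

$$\langle g,p\rangle\ge\mu\|p\|^2,\qquad\langle g,p\rangle\ge\|g\|^2/M.$$

The first is strong convexity. The second holds for every convex $M$-smooth function on an open convex set (Baillon & Haddad (1977); Pérez-Aros & Vilches (2019), Theorem 3.1), and extends to $\mathcal W$ by continuity.

Take the inner product of $\lambda p+g$ with $p$, and then with $g$. Cauchy–Schwarz gives

$$\|p\|\le\frac{\|\lambda p+g\|}{\lambda+\mu},\qquad\|g\|\le\beta\|\lambda p+g\|. \tag{7}$$

For $(v,v')=(Px,Py)$ we have $\lambda p+g=\lambda(x-y)$ and $g=\lambda[(x-Px)-(y-Py)]$. So $P$ is $\rho$-Lipschitz and $I-P$ is $\beta$-Lipschitz. In particular,

$$\|w_s-x_s\|\le\rho\|w_{s-1}-x_{s-1}\|+\|P_sx_{s-1}-x_s\|,$$

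and iterating proves (2).

For $(v,v')=(x,Px)$ we have $\lambda p+g=\nabla f(x)$. So $\|Px-x\|\le\|\nabla f(x)\|/(\lambda+\mu)$, which proves (3).

Apply the last estimate at $w_s^*$. Since $I-P$ is $\beta$-Lipschitz,

$$\|Px-x\|\le\beta\|x-w_s^*\|+\frac{\|\nabla f(w_s^*)\|}{\lambda+\mu}.$$

The vector $\nabla f(w_s^*)$ averages $n_s$ independent vectors, each of norm at most $L$ and mean $\nabla F_s(w_s^*)=0$. Its second moment is therefore at most $L^2/n_s$, so

$$\mathbb E\|\nabla\hat F_s(w_s^*)\|\le L/\sqrt{n_s}. \tag{8}$$

This proves (4). □

## C MISSING DETAILS FROM SECTION 4

### C.1 Proof of Theorem 4.1

(a) Use (2) with $r=0$ and $x_s=u_s$. The mismatch $\|P_su_{s-1}-u_s\|$ is zero for $s\in R$. By (3) it is at most $L/(\lambda+\mu)$ for $s\in S$.

(b) The Gaussian mechanism states that $\mathcal N(x,\sigma^2I)$ and $\mathcal N(y,\sigma^2I)$ are $(\varepsilon,\delta)$-indistinguishable when $\sigma\ge c\|x-y\|$ (Dwork & Roth (2014), Theorem A.1, with the endpoint cases following by continuity). Combine this with (a).

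(c) The minimum of an average is at least the average of the minima. Each $F_i$ is $L$-Lipschitz and $\mathbb E\|\xi\|\le\sqrt d\,\sigma$, so

$$\mathrm{Risk}_t\le L\sqrt d\,\sigma+\frac Lk\sum_{i\in R}\mathbb E\|w_t-w_i^*\|. \tag{9}$$

Use (2) with $r=0$ and $x_s\equiv w_i^*$. By (3), the deleted tasks contribute at most $\gamma_t^\star$. By (4), the expectation of the remaining terms is at most the $i$-th bracket in $\mathcal E_t$. □

### C.2 Proof of Corollary 4.2

To match the shape of (5), we start the same recursion at $r=1$. For every $x\in\mathcal W$, we claim that

$$\|w_t-x\|\le\gamma_t+\rho^{t-1}\|w_1-x\|+\sum_{j=2}^k\rho^{t-\tau_j}\|P_{\tau_j}x-x\|. \tag{10}$$

Indeed, take $x_s\equiv x$ in (2). By (3), each index $s\ge2$ outside $\{\tau_2,\dots,\tau_k\}$ contributes at most $(L/\lambda)\rho^{t-s+1}$. If $s\le\tau_1$, this is at most the term of $\gamma_t$ for the deleted task $s-1$. If $s>\tau_1$, it is at most the term for the deleted task $s$. No term is used twice, so (10) holds.

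Put $J=\rho^{t-1}\mathbb E\|w_1-\hat w_{\tau_1}\|$.

**Case $m\ge2$.** Strong convexity and (8) give $\mathbb E\|\hat w_{\tau_1}-a_1\|\le\theta_1/\mu$. Take $x=a_i$ in (10), and use (4) and $t\ge m$:

$$\mathbb E\|w_t-a_i\|\le\gamma_t+J+\rho^{m-1}\Big(\|a_1-a_i\|+\frac{\theta_1}\mu\Big)+\sum_{j=2}^k\rho^{m-\tau_j}\Big(\beta\|a_j-a_i\|+\frac{\theta_j}{\lambda+\mu}\Big).$$

Since $\mu\le M$, we have $1-\rho\le\beta$. Hence $\rho^{m-1}\le\rho^m+\beta\rho^{m-1}$ and $1/(\lambda+\mu)\le\beta/\mu$. Also $\|a_1-a_i\|\le\sum_j\|a_j\|$. The terms after $\gamma_t+J$ are therefore at most

$$\Big[\beta\sum_{j=2}^k\rho^{m-\tau_j}\|a_j-a_i\|+\beta\rho^{m-1}\sum_{j=1}^k\|a_j\|+\rho^m\|a_1-a_i\|\Big]+\Big[\frac\beta\mu\sum_{j=1}^k\theta_j\Big]+\Big[\frac{\rho^m\theta_1}\mu\Big].$$

After multiplication by $L$, the three brackets are bounded by the three lines of (5), respectively. Now (9) gives (6).

**Case $m=1$.** Only task 1 is retained. Taking $x=\hat w_1$ in (10) gives

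$$\mathrm{Risk}_t\le L(\sqrt d\,\sigma+\gamma_t+J)+\mathbb EF_1(\hat w_1)-F_1(w_1^*).$$

The last difference is bounded by the usual stability argument (Bousquet & Elisseeff (2002); Shalev-Shwartz et al. (2009)). Replacing one sample changes $\nabla\hat F_1$ by at most $2L/n_1$, so it moves $\hat w_1$ by at most $2L/(\mu n_1)$. Exchanging each sample with an independent copy then gives $\mathbb E[F_1(\hat w_1)-\hat F_1(\hat w_1)]\le2L^2/(\mu n_1)$. Since $\mathbb E\hat F_1(\hat w_1)\le F_1(w_1^*)$, the difference is at most the final term of (5). □

### C.3 Examples for Proposition 4.3

All examples have $d=1$ and $w_0=0$. Each loss is specified on an interval $\mathcal W$ and continued along its tangent lines outside it.

For (i), (ii) and (iv), let $\mathcal W=[0,L/\mu]$ and $\ell(w,z)=\frac\mu2(w-z)^2$. A *task at $z$* has all its samples equal to $z\in\mathcal W$, so its update is $x\mapsto\rho x+(1-\rho)z$.

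(i) Place the retained tasks at $0$ and the deleted tasks at $L/\mu$. Then $u_t=0$ and $w_t=\gamma_t^\star$.

(ii) Let $L=\mu=M=1$. Take a single task at $1$ and no deletion. The risk is $\rho^2/2$. As $\lambda$ and the sample size grow, it tends to $1/2$, while $\gamma_t=0$ and (5) tends to $0$.

An unregularized first step does not remove the problem if task 1 is deleted. Take two tasks, at $0$ and at $1$, and delete the first. Then $w_1=\hat w_1=0$, $w_2=1-\rho$ and $\gamma_2=\rho/\lambda$. In the same limit the risk tends to $1/2$, while $\gamma_2$ and (5) tend to $0$.

This example also shows why both runs must share a starting point. Retraining with an unregularized first step would return $1$, whose distance $\rho$ from $w_2$ exceeds $\gamma_2$ when $\lambda>1$.

(iii) Let $\mathcal W=[-1,1]$ and $\lambda=1/n$. Take two tasks of $n$ samples each and no deletion. Task 1 has the fixed loss $w^2/2+\sqrt{w^2+n^{-2}}$. Task 2 has the loss $(w-z)^2/2$, with $z$ uniform on $\{-1,1\}$. Assumption 2.1 holds with $L=2$, $\mu=1$ and $M=n+1$.

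Here $w_1=\hat w_1=w_1^*=w_2^*=0$ and $w_2=\bar z/(1+\lambda)$, where $\bar z$ is the sample mean. The risk is at least $\frac12(\mathbb E|w_2|-1/n)=\Omega(n^{-1/2})$. With $\theta_i=1/n$, the right side of (6) is $O(1/n)$, because $\beta\le1$ and $\rho\le1/n$.

(iv) Let $L=\mu=M=1$. Place task 1 at $0$ and task $t$ at $1$, and delete all tasks between them. Then $u_1=\hat w_1$ and $u_t=1-\rho$, so $u_t$ has excess risk $\frac12(\rho-\frac12)^2$. As the sample sizes grow, (5) tends to $\beta(1+\rho^{t-1})+\rho^t$. Letting $t\to\infty$ and then $\lambda\to\infty$ sends this to $0$, while the excess risk tends to $1/8$. □
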